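# A Generalized Bayesian Representer Theorem for Hilbert Space-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on functions has a Bayesian representer theorem if, for every finite set of linear measurements, the posterior mean lies in a finite dimensional space that does not depend on the observed values. We determine which stationary priors of finite variance and finite dimensional trend have this property. They are exactly the mixtures of Gaussian processes whose means and covariances range over finite dimensional linear spaces. Nothing is assumed about the form or size of the representing spaces, and pairs of measurements suffice. Hence either two measurements already produce infinitely many linearly independent posterior means, or there are $r$ fixed kernels that represent all posterior means, and the worst case dimension for $m$ measurements is $rm+O(1)$. The outputs may lie in a Hilbert space, and translations may be replaced by any group of symmetries. Without symmetry the exact statement is false, and we prove an asymptotic version.

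**Keywords:** Representer Theorems, Gaussian Processes, Multiple Kernels, Subspace Valued Maps

## 1 Introduction

Kernel methods have had a Bayesian reading since Kimeldorf and Wahba (1970) identified smoothing splines with posterior means. Under a Gaussian process prior, and for any likelihood, the posterior mean is the prior mean plus a combination of kernel sections at the data sites (Csató and Opper, 2002). Estimation in function space thus reduces to computing finitely many coefficients, in a basis known before the labels are seen. The same is true for Student-t processes (Shah et al., 2014), and for Gaussian processes whose covariance is a random combination of several kernels.

For penalized estimators, the scope of such reductions has been studied in depth. Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012) characterized the regularizers whose minimizers lie in the span of the data. Argyriou and Dinuzzo (2014) replaced the span by a given subspace valued map with a bounded number of basis functions per measurement. Diwale and Jones (2018) dropped this bound, introduced super additive maps and admitted Hilbert space-valued outputs. One of their aims was to bring Bayesian regression into the theory, and their stochastic example recovers the Gaussian posterior mean. Their framework leads to the question addressed here: *which priors have a representer theorem with respect to some subspace valued map with finite dimensional values?*

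The converse results known to us all prescribe the map. If regression on every finite set of linear measurements is linear, the process is elliptical (Vershik, 1964; Hardin, 1982; Eaton, 1986). In infinite dimensions it is then a scale mixture of one Gaussian process. Recently Lee et al. (2026, Theorem 3.3) showed, under conditions on the covariance, that only Gaussian processes have both a posterior factorization and a conditional mean of representer form for all designs.

One might expect many more examples once the map is left free. This happens for regularizers: the $\ell^{4/3}$ penalty has a representer theorem with order $m^3$ basis functions, built from a tensor kernel (Salzo and Suykens, 2016). We show that stationary priors with finite dimensional trend admit nothing of this kind.

The paper has three main results.

(i) Such a prior has a Bayesian representer theorem if and only if it is a Gaussian mixture built from finitely many kernels and mean functions (Theorem 13). Both Gaussianity and the existence of the kernels are deduced from finite dimensionality for two measurements, with no uniform bound.

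(ii) The worst case number of basis functions for $m$ measurements is then $rm+O(1)$, where $r$ is the least number of kernels.

(iii) For an arbitrary prior whose representer dimension is bounded on pairs of measurements, all limits of weakly null sequences of measurements are conditionally Gaussian, with variances in one finite dimensional space (Theorem 14).

Section 2 defines the subspace valued map of a prior and collects the tools. Section 3 proves the sufficient condition and then its necessity. Section 4 treats hyperparameter priors, non-Gaussian fields, deep Gaussian processes and martingales, and shows that the main hypotheses are needed. Two algebraic lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Priors and Linear Measurements

Let $\mathcal X$ be a set, $\mathcal Z$ a separable real Hilbert space, and $(\Omega,\mathcal F,\mathbb P)$ a probability space with separable $L^2$. A *prior* is a $\mathcal Z$-valued process $(f(x))_{x\in\mathcal X}$ with $\mathbb E\|f(x)\|^2<\infty$.

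Let $\mathcal H$ be the closed span in real $L^2(\mathbb P)$ of the variables $\langle f(x),\zeta\rangle_{\mathcal Z}$, and let $P$ be the orthogonal projection onto $\mathcal H$. The elements of $\mathcal H$ are the *linear measurements* of $f$. They include point values, and also averages and derivatives when these exist in mean square. The map $h\mapsto\mathbb E[hf(\cdot)]$ identifies $\mathcal H$ with the reproducing kernel Hilbert space of the kernel $\mathbb E[f(x)\otimes f(x')]$.

A *design* is a tuple $a\in\mathcal H^m$, with norm given by $\|a\|^2=\sum_k\mathbb Ea_k^2$. An observation gives a bounded Borel likelihood $\ell\ge0$ on $\mathbb R^m$ with $\mathbb E\ell(a)>0$. The posterior mean is
$$\bar f(x)=\frac{\mathbb E[\ell(a)f(x)]}{\mathbb E\ell(a)},$$
which corresponds to the element $P\ell(a)/\mathbb E\ell(a)$ of $\mathcal H$.

### 2.2 The Subspace Valued Map of a Prior

**Definition 1 (Posterior map).** For a subspace $A\subseteq\mathcal H$, let $S(A)$ be the closure of $PL^2(\sigma(A))$. For a design $a$ put
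$$\operatorname{rk}(a)=\dim S(\operatorname{span}a),\qquad d(m)=\sup_{a\in\mathcal H^m}\operatorname{rk}(a).$$
The prior has a **Bayesian representer theorem** if $\operatorname{rk}(a)<\infty$ for every design $a$.

The space $S(\operatorname{span}a)$ is the smallest closed subspace containing all posterior means for the design $a$. Thus every map that represents the posterior means by closed subspaces contains $S$. We have $A\subseteq S(A)$ and $S(A)+S(B)\subseteq S(A+B)$, so $S$ is inclusive and super additive in the sense of Diwale and Jones (2018).

**Lemma 2 (Fourier test).** *An element $h\in\mathcal H$ is orthogonal to $S(A)$ if and only if $\mathbb E[he^{\mathrm ig}]=0$ for all $g\in A$. For a design $a$, the number $\operatorname{rk}(a)$ is the dimension of the complex span of the functions*
$$z\mapsto\mathbb E[he^{\mathrm iz\cdot a}]\quad(z\in\mathbb R^m),\qquad h\in\mathcal H .$$

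*Proof.* Both conditions in the first statement say that $\mathbb E[h\mid\sigma(A)]=0$. The displayed functions are the Fourier transforms of the real measures $\lambda_h(B)=\mathbb E[h1_{a\in B}]$, and the map $h\mapsto\lambda_h$ has kernel $S(\operatorname{span}a)^\perp$. Real measures are independent over $\mathbb R$ if and only if they are independent over $\mathbb C$. ∎

The measure $\lambda_h$ vanishes if and only if its convolution with a Gaussian density vanishes. Hence we obtain the same space $S(\operatorname{span}a)$ if we allow only additive Gaussian noise of one fixed positive variance.

We will repeatedly use the following fact. Functions $F_j$ span at most $d$ dimensions if and only if all determinants $\det[F_{j_k}(z_l)]_{k,l=0}^d$ vanish. This property is therefore preserved by pointwise limits. In particular, the set $\{a:\operatorname{rk}(a)\le d\}$ is closed in $\mathcal H^m$.

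### 2.3 Symmetries

**Definition 3 (Symmetric prior).** A **symmetric prior** is a prior together with a group of measure preserving transformations of $\Omega$ whose composition operators $U_\gamma$ leave $\mathcal H$ invariant. Its **trend space** $\mathcal H_0$ is the closed sum of the finite dimensional invariant subspaces of $\mathcal H$.

We use the Jacobs–de Leeuw–Glicksberg theorem in the following form (Eisner et al., 2015, Chapters 16 and 17). The closed sum of the finite dimensional invariant subspaces of $L^2(\mathbb P)$ is $L^2(\mathcal K)$ for a $\sigma$-field $\mathcal K$, called the Kronecker $\sigma$-field. Moreover, there are group elements $\gamma_n$ such that
$$U_{\gamma_n}w\to\mathbb E[w\mid\mathcal K]\quad\text{weakly, for every }w\in L^2(\mathbb P).\tag{1}$$
Since $P$ commutes with each $U_\gamma$, it commutes with $\mathbb E[\cdot\mid\mathcal K]$. Hence
$$\mathcal H=\mathcal H_0\oplus\mathcal H_1,\qquad\mathcal H_0=\mathcal H\cap L^2(\mathcal K),\qquad\mathcal H_1=\{h\in\mathcal H:\mathbb E[h\mid\mathcal K]=0\},$$
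and both summands are invariant.

**Example 1 (Symmetric priors).** The first two assertions below hold because weak convergence in a finite dimensional subspace is norm convergence.

1. Let $f$ be strictly stationary on $\mathbb R^n$ or $\mathbb Z^n$, with covariance tending weakly to zero at infinity. Then $U_xh\to\mathbb Eh$ weakly for $h\in\mathcal H$. So $\mathcal H_0$ contains only constants.
2. If some sequence of operators $U_\gamma$ tends weakly to $\mathbb E[\cdot\mid\mathcal G]$, where $\mathcal G$ consists of invariant events, then $\mathcal K=\mathcal G$. For a mixing process, $\mathcal K$ is trivial.
3. Processes with stationary increments and $f(0)=0$ are symmetric under shifts of the increments. If $\mathcal H$ is spanned by independent identically distributed coefficients, as for Besov wavelet priors, the prior is symmetric under their permutations.

### 2.4 Limit Laws

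**Definition 4 (Limit law).** A random probability measure $\nu$ on $\mathbb R$ is a **limit law** of a closed subspace $\mathcal E\subseteq\mathcal H$ if there is a weakly null sequence $h_n\in\mathcal E$ such that $\varphi(h_n)\to\int\varphi\,d\nu$ weakly in $L^2(\mathbb P)$ for every bounded continuous $\varphi$.

This is stable convergence, and every weakly null sequence has a subsequence with a limit law (Aldous, 1977). Put
$$\theta_\nu=\int u^2\,\nu(du),\qquad\psi_\nu(t)=\int e^{\mathrm itu}\,\nu(du).$$
The sequence $h_n$ is bounded in $L^2$. By truncation, $\mathbb E\theta_\nu<\infty$, and the convergence extends to continuous $\varphi$ of at most linear growth. Thus $\nu$ is almost surely centered, $|\psi_\nu'|\le\theta_\nu^{1/2}$, and
$$e^{\mathrm ith_n}\to\psi_\nu(t),\qquad\mathrm ih_ne^{\mathrm ith_n}\to\psi_\nu'(t)\qquad\text{weakly in }L^2.\tag{2}$$

For a symmetric prior and $h\in\mathcal H_1$, let $\nu_h$ be the conditional law of $h$ given $\mathcal K$. By (1), it is a limit law of $\mathcal H_1$, obtained from the sequence $U_{\gamma_n}h$. Its variance is $\theta_h=\mathbb E[h^2\mid\mathcal K]$.

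The next lemma lets us add conditionally independent copies of limit laws to a design without increasing the number of measurements.

**Lemma 5 (Replication).** *Suppose that $\operatorname{rk}\le d$ on the open ball in $\mathcal E^m$ with center $a^0$ and radius $\rho\in(0,\infty]$. Let $\psi_1,\dots,\psi_N$ be the characteristic functions of limit laws of $\mathcal E$, not necessarily distinct, obtained from sequences of norm at most $B$. If $c_1,\dots,c_N\in\mathbb R^m$ and $B^2\sum_k|c_k|^2<\rho^2$, then the functions*
$$F_k(z)=\mathbb E\Big[e^{\mathrm iz\cdot a^0}\,\psi_k'(z\cdot c_k)\prod_{j\ne k}\psi_j(z\cdot c_j)\Big],\qquad k=1,\dots,N,$$
*span at most $d$ dimensions.*

*Proof.* Let $(h^k_n)_n$ be the sequence giving $\psi_k$, and put $a=a^0+\sum_kc_kh^k_{n_k}$. If each $n_k$ is large enough in terms of $n_1,\dots,n_{k-1}$, the inner products between different $h^k_{n_k}$ are so small that $\|a-a^0\|<\rho$. By Lemma 2, the functions $\mathrm i\,\mathbb E[h^k_{n_k}e^{\mathrm iz\cdot a}]$ then span at most $d$ dimensions.

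Let $n_N\to\infty$, then $n_{N-1}\to\infty$, and so on. At each step, one factor of the integrand converges weakly by (2). The product of the other factors is a fixed element of $L^2$, since at most one of them is unbounded. The iterated limits are the functions $F_k$. ∎

### 2.5 Moment Polynomials

Let $\mathcal Y$ be a real vector space of random variables with finite moments of all orders. A *form* of degree $n$ on $\mathcal Y$ is the diagonal of a symmetric $n$-linear functional. Call it *tame* if $|p(\eta)|\le C\|\eta\|_{L^q}^n$ for some finite $C$ and $q\geq1$. Consider the condition that, for some $d$,
$$\det\big[\mathbb E\,\xi_k\eta^{n_l}\big]_{k,l=0}^d=0\quad\text{for all }\xi_0,\dots,\xi_d,\eta\in\mathcal Y\text{ and all integers }n_0,\dots,n_d\ge0.\tag{3}$$
The following two lemmas are proved in the appendix.

**Lemma 6 (Finite generation).** *If (3) holds, there are algebraically independent tame forms $p_1,\dots,p_k$ and polynomials $Q_n$ of degree at most $n$ such that*
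$$\mathbb E\eta^n=Q_n(p_1(\eta),\dots,p_k(\eta))\qquad\text{for all }\eta\in\mathcal Y,\ n\ge1 .$$

**Lemma 7 (Bounded variables).** *If (3) holds and $\mathcal Y\subseteq L^\infty$, then $\mathcal Y$ is finite dimensional.*

## 3 Generalized Bayesian Representer Theorem

**Definition 8 (Multiple kernel Gaussian mixture).** Let $\mathcal B\subseteq\mathcal H$ be a finite dimensional subspace, and let $K_1,\dots,K_r$ be bounded self-adjoint operators on $\mathcal H$. The prior is a **multiple kernel Gaussian mixture** with these data if there are a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable random elements $b\in\mathcal B$ and $\theta_1,\dots,\theta_r\in\mathbb R$ such that
$$\mathbb E[e^{\mathrm ih}\mid\mathcal G]=\exp\Big(\mathrm i\langle b,h\rangle_{\mathcal H}-\frac12\sum_{j=1}^r\theta_j\langle K_jh,h\rangle_{\mathcal H}\Big),\qquad h\in\mathcal H.\tag{4}$$

In other words, one draws finitely many hyperparameters, and then draws a Gaussian process whose mean and covariance are linear in them. The sufficient condition is a standard computation.

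**Theorem 9 (Sufficient condition).** *For a multiple kernel Gaussian mixture and every subspace $A\subseteq\mathcal H$,*
$$S(A)\subseteq\operatorname{closure}(\mathcal B+K_1A+\dots+K_rA).\tag{5}$$

*Proof.* Let $h$ be orthogonal to the right side, and let $g\in A$. By (4), the function $t\mapsto\mathbb Ee^{\mathrm i(g+th)}$ is even. Its derivative at zero is $\mathrm i\,\mathbb E[he^{\mathrm ig}]$, which therefore vanishes. Now apply Lemma 2. ∎

Let $k_j(\cdot,x)\zeta$ be the function corresponding to $K_j\langle f(x),\zeta\rangle_{\mathcal Z}$. For observations of $f(x_1),\dots,f(x_m)$ with $\dim\mathcal Z<\infty$, inclusion (5) reads
$$\bar f=\bar b+\sum_{i=1}^m\sum_{j=1}^rk_j(\cdot,x_i)\zeta_{ij},\qquad\bar b\in\mathcal B,\quad\zeta_{ij}\in\mathcal Z .$$
If $\mathcal Z$ is infinite dimensional, $\bar f$ is a limit of such sums.

Necessity has two parts. We first show that limit laws are Gaussian, and then that their variances span a finite dimensional space.

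**Proposition 10 (Limit laws are Gaussian).** *Assume one of the following.*

* **(U)** *$d(2)<\infty$, and $\nu$ is a limit law of $\mathcal H$.*
* **(S)** *The prior is symmetric, $\operatorname{rk}$ is bounded on some ball of $\mathcal H_1^2$, and $\nu=\nu_h$ for some $h\in\mathcal H_1$.*

*Then $\nu=N(0,\theta_\nu)$ almost surely.*

*Proof.* Write $\psi=\psi_\nu$, and let $d\ge1$ be a bound on the rank. In case (U), put $a^0=0$ and $\tau=\theta_\nu$. In case (S), let $a^0=(a^0_1,a^0_2)$ be the center of the ball, and put $\tau=\theta_\nu+\theta_{a_1^0}+\theta_{a_2^0}$.

*Step 1: a damping factor.* For $\beta>0$ define
$$w_\beta(z)=\exp(\mathrm iz\cdot a^0-\beta|z|^2\tau).$$
We claim that there is $\varepsilon_0>0$ such that, whenever $\beta<\varepsilon_0$ and $\sum_k|c_k|^2<\varepsilon_0$, the functions
$$F_k(z)=\mathbb E\Big[w_\beta(z)\,\psi'(z\cdot c_k)\prod_{j\ne k}\psi(z\cdot c_j)\Big],\qquad z\in\mathbb R^2,\tag{6}$$
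span at most $d$ dimensions.

Apply Lemma 5 to copies of $\nu$ with coefficients $c_k$, together with some further copies. For each of the limit laws whose variances make up $\tau$, add $n$ copies with coefficient $(\sqrt{2\beta/n},0)$ and $n$ copies with coefficient $(0,\sqrt{2\beta/n})$. The squared coefficients have sum less than $13\varepsilon_0$, so the lemma applies if $\varepsilon_0$ is small. By the central limit theorem, the product of the added factors tends almost surely to $e^{-\beta|z|^2\tau}$. Dominated convergence proves the claim.

*Step 2: a diagonal matrix.* Fix $M>0$. Choose pairwise linearly independent vectors $z_0,\dots,z_d\in\mathbb R^2$ with $M|z_l|^2\le1$. Put $v_j=z_j/|z_j|^2$. For $l\ne j$, let $u_{jl}$ be the vector with
$$z_j\cdot u_{jl}=1,\qquad z_l\cdot u_{jl}=0.$$
For small real $s,t,\varepsilon$ and each subset $I\subseteq\{0,\dots,d\}\setminus\{j\}$, set
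$$c_{jI}=tv_j+s\sum_{l\in I}u_{jl},\qquad c_{jI}(\varepsilon)=c_{jI}+\varepsilon(-1)^{|I|}v_j .$$
Define the random variables
$$\Pi_{jl}(\varepsilon)=\prod_I\psi(z_l\cdot c_{jI}(\varepsilon)),\qquad D_{jl}=\sum_I(-1)^{|I|}\psi'(z_l\cdot c_{jI})\prod_{J\ne I}\psi(z_l\cdot c_{jJ}).$$

If $l\ne j$, then $z_l\cdot c_{jI}$ is unchanged when $l$ is added to $I$. The terms of $D_{jl}$ therefore cancel in pairs, and $D_{jl}=0$. For $l=j$ we obtain
$$D_{ll}=D:=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}\psi'(t+|I|s)\prod_{J\ne I}\psi(t+|J|s).$$
It follows that
$$\Pi_{jl}'(0)=(z_l\cdot v_j)D_{jl}=\delta_{jl}D.\tag{7}$$

Apply (6) to the family consisting of all the $c_{jI}$ and all the $-c_{jI}(\varepsilon)$. Let $F_{jI}$ be the function belonging to $c_{jI}$, and put $\Phi_j=\sum_I(-1)^{|I|}F_{jI}$. Since $\psi(-u)=\overline{\psi(u)}$,
$$\Phi_j(z_l)=\mathbb E\Big[w_\beta(z_l)\,D_{jl}\prod_{k\ne j}\Pi_{kl}(0)\prod_{k=0}^d\overline{\Pi_{kl}(\varepsilon)}\Big].$$
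This matrix of order $d+1$ is diagonal, and it is singular by Step 1. Writing $G_l(\varepsilon)$ for its diagonal entries, we get
$$\prod_{l=0}^dG_l(\varepsilon)=0\qquad\text{for all small }\varepsilon.\tag{8}$$

*Step 3: positivity.* We have $|\psi|\le1$, $|\psi'|^2\le\theta_\nu$ and $\mathbb E\theta_\nu<\infty$. So we may differentiate under the expectation, and (7) gives
$$G_l'(0)=\mathbb E[w_\beta(z_l)W_l],\qquad W_l=|D|^2\prod_{k\ne l}|\Pi_{kl}(0)|^2\ge0 .$$
If all these derivatives were nonzero, every $G_l(\varepsilon)$ would be nonzero for small $\varepsilon\ne0$, contrary to (8). Hence
$$\prod_{l=0}^d\mathbb E[w_\beta(z_l)W_l]=0\qquad\text{for }0<\beta<\varepsilon_0.$$
Each factor is analytic in $\beta>0$, so one factor vanishes identically. For its index $l$, uniqueness of Laplace transforms gives
$$\mathbb E\big[e^{\mathrm iz_l\cdot a^0}W_l1_{\tau\le M}\big]=0.\tag{9}$$

In case (U) the exponential equals one. In case (S), both $W_l$ and $\tau$ are $\mathcal K$-measurable, and on $\{\tau\le M\}$ we have
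$$\mathbb E[\cos(z_l\cdot a^0)\mid\mathcal K]\ge1-\tfrac12|z_l|^2\tau\ge\tfrac12 .$$
In both cases, the real part of (9) shows that $W_l=0$ almost surely on $\{\tau\le M\}$.

*Step 4: conclusion.* On $\{\tau\le M\}$ we have $|\psi(u)-1|\le Mu^2/2$. So if $s$ and $t$ lie in a sufficiently small deterministic neighborhood of zero, none of the values of $\psi$ occurring in $W_l$ vanishes. Then $W_l=0$ implies $D=0$, that is,
$$\sum_{q=0}^d(-1)^q\binom dq\frac{\psi'}{\psi}(t+qs)=0 .$$
Almost surely on $\{\tau\le M\}$, this holds for all small rational $s,t$, and hence for all small $s,t$ by continuity. A continuous function on an interval whose differences of order $d$ vanish is a polynomial. Thus $\psi$ is the exponential of a polynomial near zero.

A characteristic function that agrees near zero with an entire function agrees with it everywhere. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial is Gaussian, possibly degenerate (for both facts see Lukacs, 1970, Chapter 7). Letting $M\to\infty$ through the integers completes the proof. ∎

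For the second part, we show that the variances themselves inherit a representer property. Since they are nonnegative, they can be made bounded by conditioning on a single sum, and Lemma 7 then applies.

**Proposition 11 (Finitely many variances).** *Suppose that $\operatorname{rk}\le d$ on some ball of $\mathcal E^2$. If $N(0,\theta_j)$, $j\ge1$, are limit laws of $\mathcal E$, then $\Theta=\operatorname{span}\{\theta_j:j\geq1\}$ is finite dimensional.*

*Proof.* Let $a^0$ be the center of the ball. Choose $u_j>0$ such that $\tau=\sum_ju_j\theta_j$ is integrable, and let $\tau_N$ be the $N$th partial sum. Let $\eta=\sum_jv_j\theta_j$ be a finite sum with $v_j\ge0$, and take $N$ so large that $v_j=0$ for $j>N$.

In Lemma 5, use each law $N(0,\theta_j)$ with $j\le N$ twice, with coefficients $(\sqrt{2\beta u_j},0)$ and $(0,\sqrt{2\beta v_j})$. Divide the function belonging to the first copy by $-\sqrt{2\beta u_j}\,z_1$. We find that, for small $\beta>0$, the functions
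$$(z_1,z_2)\mapsto\mathbb E\big[\theta_j\exp(\mathrm iz\cdot a^0-\beta z_1^2\tau_N-\beta z_2^2\eta)\big],\qquad j\le N,$$
span at most $d$ dimensions on $(0,\infty)^2$. The corresponding determinants are analytic in $\beta>0$, so this holds for all $\beta>0$.

Substitute $z=(\sqrt{s/\beta},\sqrt{t/\beta})$. Let $\beta\to\infty$, and then let $N\to\infty$. It follows that the functions
$$(s,t)\mapsto\mathbb E[\xi e^{-s\tau-t\eta}],\qquad\xi\in\Theta,$$
span at most $d$ dimensions. By uniqueness of Laplace transforms, any $d+1$ elements of $\Theta$ have a nontrivial linear combination whose conditional expectation given $(\tau,\eta)$ is zero.

Since $0\le\theta_j\le\tau/u_j$, every element of $\Theta$ is bounded on $\{\tau\le M\}$. Therefore
$$\det\big[\mathbb E\,\xi_k\,\eta^{n_l}1_{\tau\le M_l}\big]_{k,l=0}^d=0\tag{10}$$
for all $\xi_k\in\Theta$, all integers $n_l\ge0$ and all $M_l>0$. The left side is a polynomial in the coefficients $v_j$ that vanishes on an orthant. So (10) holds for every $\eta\in\Theta$.

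First take all $M_l$ equal to $M$. By Lemma 7, the space $\{\xi1_{\tau\le M}:\xi\in\Theta\}$ is finite dimensional. Thus
$$\mathcal N_M=\{\xi\in\Theta:\xi1_{\tau\le M}=0\}$$
has finite codimension in $\Theta$. These spaces decrease as $M$ increases, and their intersection is zero.

Suppose that $\Theta$ is infinite dimensional. Then no $\mathcal N_M$ is zero. We can therefore choose $M_{-1}<M_0<\dots<M_d$ and $\xi_k\in\mathcal N_{M_{k-1}}\setminus\mathcal N_{M_k}$ for $0\le k\le d$. Take all $n_l=1$ in (10). The entries with $l<k$ vanish. The $k$th diagonal entry is a linear functional of $\eta$ that is nonzero at $\eta=\xi_k$. For some $\eta$, all $d+1$ of these functionals are nonzero, which contradicts (10). ∎

**Proposition 12 (Lower bound).** *If $N(0,\theta_1),\dots,N(0,\theta_r)$ are limit laws of $\mathcal H$ with linearly independent variances, then $d(m)\ge r(m-r)$.*

*Proof.* We may assume that $m>r$ and $d(m)<\infty$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Apply Lemma 5 with $a^0=0$ and $\rho=\infty$. Use the law $N(0,\theta_j)$ once with coefficient $\sqrt2e_j$, and once with coefficient $\sqrt2e_i$ for each $i>r$. Up to a constant factor, the latter copies give the functions
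$$F_{ij}(z)=z_i\,\mathbb E\Big[\theta_j\exp\Big(-\sum_{k\le r}z_k^2\theta_k-\sum_{l>r}z_l^2\sum_{k\le r}\theta_k\Big)\Big],\qquad j\le r<i\le m.$$
Suppose that $\sum\alpha_{ij}F_{ij}=0$. Fix $z_{r+1},\dots,z_m$, and use uniqueness of the Laplace transform in $(z_1^2,\dots,z_r^2)$. This gives $\sum\alpha_{ij}z_i\theta_j=0$ almost surely. As $z_{r+1},\dots,z_m$ were arbitrary, all $\alpha_{ij}$ vanish. So these $r(m-r)$ functions are linearly independent. ∎

**Theorem 13 (Necessary and sufficient conditions).** *For a symmetric prior with finite dimensional trend space, the following are equivalent.*

* (a) *$\operatorname{rk}(a)<\infty$ for every pair of measurements $a\in\mathcal H^2$.*
* (b) *The prior has a Bayesian representer theorem.*
* (c) *There are a finite dimensional space $\mathcal B$ and finitely many bounded self-adjoint operators $K_j$ such that (5) holds for every $A$.*
* (d) *The prior is a multiple kernel Gaussian mixture.*

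*If these conditions hold, then (4) holds with $\mathcal G=\mathcal K$, $\mathcal B=\mathcal H_0$ and*
$$r=\dim\operatorname{span}\{\mathbb E[h^2\mid\mathcal K]:h\in\mathcal H_1\}.$$
*This is the least possible number of kernels in (c) and in (d), and*
$$r(m-r)\le d(m)\le rm+\dim\mathcal H_0 .$$
*If the conditions fail, then $\operatorname{rk}(a)=\infty$ for all $a$ in a dense $G_\delta$ subset of $\mathcal H_1^2$.*

*Proof.* Theorem 9 gives (d)⇒(c), and (c)⇒(b)⇒(a) is immediate.

Suppose that $\operatorname{rk}$ is bounded on some ball of $\mathcal H_1^2$. By Proposition 10,
$$\mathbb E[e^{\mathrm ih}\mid\mathcal K]=e^{-\theta_h/2}\qquad\text{for every }h\in\mathcal H_1 .$$
By Proposition 11, the variances $\theta_h$ contain no infinite linearly independent sequence. So their span $\Theta$ has a finite basis $\theta_1,\dots,\theta_r$ chosen among them. By polarization,
$$\mathbb E[gh\mid\mathcal K]=\sum_{j=1}^r\theta_j\,\kappa_j(g,h),\qquad g,h\in\mathcal H_1,$$
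for unique symmetric bilinear forms $\kappa_j$. These forms are bounded, because the coordinate functionals on $\Theta$ are continuous in the $L^1$ norm. Write $\kappa_j(g,h)=\langle K_jg,h\rangle$, and extend $K_j$ by zero on $\mathcal H_0$.

Let $b_1,\dots,b_n$ be an orthonormal basis of $\mathcal H_0$, and put $b(\omega)=\sum_kb_k(\omega)\,b_k$. The component in $\mathcal H_0$ of any $h\in\mathcal H$ is the $\mathcal K$-measurable variable $\langle b,h\rangle_{\mathcal H}$. Hence (4) holds with $\mathcal G=\mathcal K$.

The bounds on $d(m)$ now follow from Theorem 9 and Proposition 12. A representation (5) with $r'$ kernels gives $d(m)\le r'm+O(1)$, so $r'\ge r$.

Finally, suppose that $\operatorname{rk}$ is bounded on no ball of $\mathcal H_1^2$. Then each closed set $\{\operatorname{rk}\le d\}$ is nowhere dense in $\mathcal H_1^2$. By Baire's theorem, $\operatorname{rk}=\infty$ on a dense $G_\delta$ subset, and (a) fails. This proves (a)⇒(d) and the last assertion. ∎

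Finiteness of the trend space was used only for the mean. For every symmetric prior, (a) implies that $f$ is Gaussian given $\mathcal K$, with covariance in a fixed finite dimensional space. Without symmetry, the same propositions give an asymptotic statement.

**Theorem 14 (Arbitrary priors).** *Let $f$ be any prior with $d(2)<\infty$. There is a finite dimensional space $\Theta\subseteq L^1(\mathbb P)$ such that every limit law of $\mathcal H$ equals $N(0,\theta)$ for some $\theta\in\Theta$. Moreover, $\dim\Theta\le\liminf_{m\to\infty}d(m)/m$.*

*Proof.* All limit laws are Gaussian by case (U) of Proposition 10. Let $\Theta$ be the span of their variances, and apply Propositions 11 and 12. ∎

For light-tailed priors, both the hypothesis of Theorem 14 and condition (a) of Theorem 13 can be tested on single measurements.

**Proposition 15 (Light tails).** *Suppose that every $h\in\mathcal H$ satisfies $\mathbb Ee^{c|h|}<\infty$ for some $c>0$. If $\operatorname{rk}(h)<\infty$ for every $h\in\mathcal H$, then $d(m)$ is bounded by a polynomial in $m$.*

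*Proof.* By Baire's theorem, $\operatorname{rk}\le d$ on some ball of $\mathcal H$. The determinants in (3), with $\mathcal Y=\mathcal H$, vanish for $\eta$ in that ball. Being polynomials in $\eta$, they vanish everywhere. Let $p_1,\dots,p_k$ be given by Lemma 6.

If $\dim A\le m$, the functionals $h\mapsto\partial_hp_j(g)$, with $g\in A$ and $j\le k$, span at most $\sum_jm^{\deg p_j-1}$ dimensions. For $h$ in their common kernel, the chain rule gives $\mathbb E[hg^n]=0$ for all $g\in A$ and $n\ge0$. The function $t\mapsto\mathbb E[he^{\mathrm itg}]$ is analytic in a strip around $\mathbb R$, so it vanishes. Thus $h\perp S(A)$ by Lemma 2. ∎

**Remark 16 (Relation to previous work).** The theorems of Vershik (1964), Hardin (1982) and Eaton (1986) concern the particular map $S(A)=A$, and they yield ellipticity without a symmetry assumption. Lee et al. (2026) assume the representer form together with a factorization of the posterior. Theorem 13 assumes symmetry and uses general linear measurements. In return it assumes no form, size or factorization, and it produces the kernels.

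The differencing in Proposition 10 adapts the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). That proof takes the logarithm of a product of characteristic functions, which is not possible under an expectation. The reflected coefficients $-c_{jI}(\varepsilon)$ and the positivity argument replace this step. Lemma 5 uses the subsequence principle of Aldous (1977). Lemmas 6 and 7 rest on a theorem of Erman, Sam and Snowden (2019) and on Grothendieck's theorem about subspaces of $L^\infty$.

## 4 Application Examples

### 4.1 Priors on Hyperparameters

Student-t processes, models with finitely many random variance components, and multi-output models with finitely many latent Gaussian fields and a random mixing matrix all satisfy (4) when their variance is finite.

A hyperparameter that enters the kernel nonlinearly behaves differently. Given $\lambda>0$, let $f$ be centered Gaussian on $\mathbb R^n$ with covariance $e^{-\lambda|x-x'|^2}$. The process is mixing given $\lambda$, so $\mathcal K=\sigma(\lambda)$ and $\mathcal H_0=0$. The span of the conditional variances contains all powers of $e^{-\lambda}$. By Theorem 13, this prior has a Bayesian representer theorem if and only if $\lambda$ takes finitely many values.

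### 4.2 Non-Gaussian Stationary Fields

For a mixing prior, $\mathcal K$ is trivial. Theorem 13 then says that *a mixing stationary prior has a Bayesian representer theorem if and only if it is Gaussian*.

This covers Matérn fields driven by Lévy noise of finite variance, and square integrable pointwise transforms of Gaussian fields with decaying covariance. Whenever such a field is not Gaussian, a generic pair of centered measurements has infinitely many linearly independent posterior means. Since $\{\operatorname{rk}\le d\}$ is closed, the rank is already unbounded on pairs of finite linear combinations of point values.

### 4.3 Deep Gaussian Processes

Let $f=g_2\circ g_1$, where $g_1$ and $g_2$ are independent centered Gaussian processes on $\mathbb R$ with squared exponential kernels (Damianou and Lawrence, 2013). Let translations act on $g_1$. Then $\mathcal K=\sigma(g_2)$. The variable $\mathbb E[f(x)\mid\mathcal K]$ does not depend on $x$, so $\dim\mathcal H_0\le1$.

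Almost surely, $g_2$ is continuous, nonconstant and of size $o(|u|)$ at infinity. Given $g_2$, the variable $f(0)$ is therefore nondegenerate and satisfies $\mathbb E[e^{cf(0)^2}\mid g_2]<\infty$ for every $c$. It is not Gaussian. By Theorem 13, this prior has no Bayesian representer theorem.

### 4.4 Martingale Priors

Let $f(x)=\int_0^x\sigma\,dW$ on $[0,1]$, where $\sigma$ is square integrable and predictable in the filtration of the Brownian motion $W$. No symmetry is assumed. If $\epsilon_n$ are the Rademacher functions, the measurements $\int_0^x\epsilon_n\,df$ have the limit law $N(0,\int_0^x\sigma^2)$ (Rootzén, 1980). By Theorem 14, $d(2)<\infty$ is possible only if the quadratic variation has the form
$$\int_0^x\sigma^2=\sum_{j=1}^r\theta_jv_j(x)$$
for finitely many random variables $\theta_j$ and deterministic functions $v_j$.

### 4.5 The Role of the Hypotheses

*Symmetry with finite dimensional trend cannot be omitted from Theorem 13.* Let $(f(j))_{j\ge1}$ have density $\frac13\sum_j2^{-j}f(j)^4$ with respect to the standard Gaussian product measure. Then $\mathcal H$ is isomorphic to $\ell^2$, and the characteristic functional is
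$$\phi(a)=\Big(1-2\sum_j2^{-j}a_j^2+\frac13\sum_j2^{-j}a_j^4\Big)e^{-|a|^2/2}.$$
By Lemma 2, $\dim S(A)$ is the dimension of the span of $\nabla\phi(A)$. Modulo $A$, this span is generated by the vectors $(2^{-j}a_j)_j$ and $(2^{-j}a_j^3)_j$ with $a\in A$. If $\dim A=m$, the latter vectors span at most $\binom{m+2}3$ dimensions. Equality holds when the cubes of the coordinates span all cubic forms on $A$. Hence
$$d(m)=\binom{m+2}3+O(m).$$
Condition (b) holds, while (c) and (d) fail.

*Single point evaluations do not suffice as measurements.* Let $f=g^2$, where $g$ is a centered stationary Gaussian process with squared exponential kernel $k$. Condition first on $g(x_1),\dots,g(x_m)$. This shows that all posterior means given $f(x_1),\dots,f(x_m)$ lie in the span of the constant function and the products $k(\cdot,x_i)k(\cdot,x_j)$. Yet $f$ is mixing and not Gaussian. It is therefore essential to admit general linear measurements, as Diwale and Jones (2018) do.

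## 5 Conclusion

For symmetric priors with finite variance and finite dimensional trend, multiple kernel Gaussian mixtures are the only source of Bayesian representer theorems. Two measurements decide whether such a theorem exists, and its growth rate equals the number of kernels. For general priors of bounded representer dimension, the same structure appears along all weakly null sequences of measurements. We have not treated priors of infinite variance, and we do not know whether one measurement suffices in Theorem 13 without exponential moments.

## Appendix A. Proofs of the Algebraic Lemmas

We use the following theorem (Erman et al., 2019, Theorem 2.2). Let $R$ be a commutative, nonnegatively graded algebra whose degree zero part is a field of characteristic zero. Suppose that for every nonzero homogeneous $p$ of positive degree there is a homogeneous derivation $\partial$ of negative degree with $\partial p\ne0$. Then $R$ is a polynomial ring on a possibly infinite set of homogeneous generators of positive degree.

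**Proof of Lemma 6.** Let $R=\bigoplus_nR_n$, where $R_n$ consists of the tame forms of degree $n$. Since $L^q$ norms increase with $q$, this is a graded algebra, and $R_0=\mathbb R$. By polarization, each directional derivative $\partial_\xi$ with $\xi\in\mathcal Y$ maps $R_n$ into $R_{n-1}$. By Euler's identity, a nonzero form of positive degree has a nonzero directional derivative. Hence $R$ is a polynomial ring on homogeneous generators.

We need the following observation.

> (J) If $q_1,\dots,q_k\in R$ are algebraically independent, there is a finite dimensional subspace $\mathcal Y_0\subseteq\mathcal Y$ on which the differential of $(q_1,\dots,q_k)$ has rank $k$ at some point.

For each finite dimensional subspace, the polynomial relations among the restrictions of the $q_j$ form a prime ideal of $\mathbb R[w_1,\dots,w_k]$. These ideals decrease as the subspace grows, and their intersection is zero. Chains of prime ideals in this ring have length at most $k$, so one of the ideals is zero. On the corresponding subspace the $q_j$ are algebraically independent, and the Jacobian criterion gives (J).

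The moments $\mu_n(\eta)=\mathbb E\eta^n$ belong to $R_n$, and
$$\partial_\xi\mu_n(\eta)=n\,\mathbb E[\xi\eta^{n-1}].$$
By (3) and (J), any $d+1$ of them are algebraically dependent. Choose a maximal algebraically independent subfamily. It is finite, so it involves only finitely many generators $p_1,\dots,p_k$ of $R$.

Every $\mu_n$ is algebraic over $\mathbb R[p_1,\dots,p_k]$. An element of $R$ that involves any other generator is transcendental over this subring, as its degree in that generator shows. Hence $\mu_n=Q_n(p_1,\dots,p_k)$ for a polynomial $Q_n$. The generators are homogeneous of degree at least one, so $\deg Q_n\le n$. ∎

**Proof of Lemma 7.** Assume $\mathcal Y\neq0$, and let $p=(p_1,\dots,p_k)$ and $Q_n$ be as in Lemma 6. By (J) and the inverse function theorem, there is a bounded subset $V$ of a finite dimensional subspace of $\mathcal Y$ such that $p(V)$ contains a cube $\Delta\subseteq\mathbb R^k$ with nonempty interior. Put $C_1=\sup_{\eta\in V}\|\eta\|_\infty$, which is finite. Then
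$$\sup_\Delta|Q_n|\le C_1^n\qquad\text{for all }n.$$

Since the $p_j$ are tame, there is a finite $q$ such that $p$ maps $\{\eta\in\mathcal Y:\|\eta\|_{L^q}\le1\}$ into a cube $\Delta'$. Chebyshev's bound on the growth of a polynomial outside an interval, applied in each variable, gives a constant $C_2$ such that
$$\sup_{\Delta'}|Q|\le C_2^{\,n}\sup_\Delta|Q|$$
for every polynomial $Q$ of degree at most $n$. Hence $\|\eta\|_{L^q}\le1$ implies $\mathbb E\eta^n\le(C_1C_2)^n$ for every $n$. Letting $n\to\infty$ through even values, we obtain
$$\|\eta\|_\infty\le C_1C_2\|\eta\|_{L^q}\qquad\text{for all }\eta\in\mathcal Y .$$
The closure of $\mathcal Y$ in $L^q$ is therefore contained in $L^\infty$. By Grothendieck's theorem, a closed subspace of $L^q$ of a probability space that is contained in $L^\infty$ is finite dimensional (Rudin, 1991, Theorem 5.2). ∎
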